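\documentclass{amsart}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\rg}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\R}{\mathbb{R}}

\title{The recovery threshold for orthogonal tensors under locally correlated noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the recovery of an orthogonally decomposable $n\times n\times n$ tensor of rank $r$ when every element with two indices within distance $b$ is corrupted arbitrarily. Mickelin and Karaman recover generic tensors when $n\geq 32b+16$ and $r\geq 12b+6$. We find the exact threshold: for $n\geq1400$ and every $1\leq r\leq n$, a generic tensor is determined by its uncorrupted elements if and only if $n\geq 3b+4$ and $r\leq(n-3b-1)(n-3b-2)$. For random factors, a polynomial-time algorithm attains this threshold with high probability. It recovers tensors of rank $n$ with $96\%$ of the elements missing. For generic factors, a direct algorithm recovers tensors of every rank exactly once $n\geq 6b+O(\sqrt r)$.
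\end{abstract}

\maketitle

\section{Introduction}
This article concerns the reconstruction of a tensor
\begin{equation}\label{eq:T}
T=\sum_{\ell=1}^r a_\ell\otimes b_\ell\otimes c_\ell\in\R^{n\times n\times n}
\end{equation}
from the elements whose three indices are pairwise more than $b$ apart. The vectors $a_\ell$ are orthogonal, and so are the $b_\ell$. Orthogonal decompositions are a standard tool for latent variable models \cite{AGHKT}, and this sampling pattern is what survives noise with correlation length $b$.

The problem was posed by Mickelin and Karaman \cite{MK}. They derived linear equations from commutation relations between slices, and proved that generic tensors can be recovered in polynomial time if $n\geq32b+16$ and $r\geq12b+6$. They also showed that their method needs $r\geq 4b+1$ and, for large $b$, roughly $n\geq13.07b$. We know of no later improvement for this pattern. For symmetric tensors and $b=0$, Guo, Nie and Yang \cite{GNY} treat $r\leq n/2-1$ without orthogonality. Conditions for completing general patterns appear in \cite{AW}, and regular patterns have been completed by combining information from fully observed subtensors \cite{KFSA,SDL}. In our pattern, the side lengths of a fully observed subtensor sum to at most $n-2b$. The polynomial-time guarantees of \cite{JLV,KMW} for generic tensors therefore do not reach rank $n$ on any such subtensor. Larger ranks are tractable for random factors, as shown by Anandkumar, Ge and Janzamin \cite{AGJ}.

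Our aim is to find the largest bandwidth that permits recovery, for every rank. There are two new ingredients. First, the decompositions of three subtensors extend to the whole tensor by linear algebra, up to the exact point where a single slice has too few observations. Combined with a uniqueness theorem of Chiantini and Ottaviani \cite{CO} and the approach of \cite{AGJ}, this gives the threshold and attains it efficiently for random factors. Second, when restricted to four short windows, the commutation relations of \cite{MK} determine the span of the slices of a subtensor, even though they do not determine the slices. This span suffices for De Lathauwer's method \cite{DL}, and leads to an exact algorithm for generic tensors of every rank.

Section~\ref{sec:notation} fixes notation and section~\ref{sec:statement} states the result. Section~\ref{sec:alg} describes the algorithm, and section~\ref{sec:proof} deduces the main theorem. The longer proofs are in the appendices.

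\section{Notation}\label{sec:notation}
We write $\rg{i}{j}=\{i,\ldots,j\}$, and $e_i$ for standard basis vectors. Restrictions to index sets are written $a(I)$, $M(I,:)$ and $T(I,J,K)$, and $[M]_i$ is row $i$ of $M$. The entrywise product is denoted by $*$, and $a\wedge a'=a\otimes a'-a'\otimes a$.

The norm $\|\cdot\|$ is the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_2$ is the spectral norm. For vectors $x,y,z$, expressions such as $T(x,y,\cdot)$ and $T(\cdot,\cdot,z)$ denote contractions. The matrices $A,B,C\in\R^{n\times r}$ have columns $a_\ell,b_\ell,c_\ell$.

Running times count exact operations on real numbers and random samples. An eigenvalue or singular value decomposition of size $k$ is charged $O(k^3)$ operations.

\section{Problem statement}\label{sec:statement}
\subsection{Motivation}
Suppose that the three vectors in each term of \eqref{eq:T} are perturbed by jointly symmetric noise, with cross-covariance matrices of bandwidth $b$. As explained in \cite{MK}, the perturbed tensor then has expectation $T+E$, where $E$ vanishes on
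\begin{equation}
\Omega=\big\{(i,j,k)\in\rg1n^3:\ |i-j|>b,\ |i-k|>b,\ |j-k|>b\big\}.
\end{equation}
Since $E$ may be arbitrarily large elsewhere, only the elements in $\Omega$ are useful. We call them observed. For $n\geq 2b$, there are $(n-2b)(n-2b-1)(n-2b-2)$ of them.

\subsection{Problem statement}
We are given $n$, $b$, $r$ and the observed elements of $T$, and work under the hypothesis of \cite{MK}.

\begin{assumption}\label{ass}
The matrices $A$ and $B$ have orthonormal columns.
\end{assumption}

A property holds for \emph{generic} $A,B,C$ if, among triples satisfying assumption~\ref{ass}, it fails only within an algebraic subset of measure zero. By \emph{random} $A,B,C$, we mean independent matrices, with $A$ and $B$ uniformly distributed subject to assumption~\ref{ass} and with independent standard normal entries in $C$.

Put $q=\lceil\sqrt r\rceil$. The threshold is
\begin{equation}\label{eq:thr}
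n\geq3b+4\qquad\text{and}\qquad r\leq(n-3b-1)(n-3b-2).
\end{equation}
We also use the condition
\begin{equation}\label{eq:side}
n\geq2b+12q.
\end{equation}
For $n\geq1400$ it follows from \eqref{eq:thr}, since then $n-2b>n/3\geq12(\sqrt n+1)$.

\begin{theorem}\label{thm:main}
Let $b\geq0$ and $1\leq r\leq n$, and let assumption~\ref{ass} hold.
\begin{enumerate}
\item If \eqref{eq:thr} fails, then for generic $A,B,C$, infinitely many tensors of the form \eqref{eq:T} satisfy assumption~\ref{ass} and agree with $T$ on $\Omega$.
\item If \eqref{eq:thr} and \eqref{eq:side} hold, then for generic $A,B,C$, no other tensor of rank at most $r$ agrees with $T$ on $\Omega$.
\item If \eqref{eq:thr} and \eqref{eq:side} hold and
\begin{equation}\label{eq:direct}
n\geq\min(r+2b+4q,\ 6b+8q),
\end{equation}
then for generic $A,B,C$, an algorithm recovers $T$ exactly, with probability one, in $O(n^6)$ operations.
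\item If \eqref{eq:thr} holds and $0<\varepsilon<1$, then for random $A,B,C$, an algorithm finds $\widehat T$ with $\|\widehat T-T\|\leq\varepsilon$ in $n^{O(1)}\log(2/\varepsilon)$ operations. Its success probability tends to one as $n\to\infty$, uniformly in $b$, $r$ and $\varepsilon$.
\end{enumerate}
\end{theorem}

No lower bound on the rank is needed. The single inequality $n\geq6b+12q$ implies all the conditions of part 3. For $n\geq180$, these conditions also follow from $n\geq32b+16$. Table~\ref{tab} compares the bounds at full rank.

\begin{table}[ht]
\caption{Limiting values for $r=n\to\infty$.}\label{tab}
\begin{tabular}{l|cc}
\hline\hline
 & $n/b$ & Unknown elements (\%)\\ \hline
Guarantee of \cite{MK} & 32 & 17.6\\
Limit of the method of \cite{MK} & 13.07 & 39.2\\
Exact algorithm, generic factors & 6 & 70.4\\
Polynomial-time algorithm, random factors & 3 & 96.3\\
Threshold for generic uniqueness & 3 & 96.3\\ \hline
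\end{tabular}
\end{table}

The improvement is in the range of parameters, and we claim no gain in running time over the iterative solver of \cite{MK}. When \eqref{eq:direct} fails, we prove uniqueness for generic factors, but efficiency only for random factors.

\section{Algorithm}\label{sec:alg}
\subsection{Overview}
Throughout this section, \eqref{eq:thr} and \eqref{eq:side} hold. Write
\[
h=b+1,\qquad s=n-3h,\qquad m=2q,
\]
so that \eqref{eq:thr} reads $s\geq1$ and $r\leq(s+1)(s+2)$. For an integer $w$ with $m\leq w\leq(n-2b)/3$, define the windows
\[
W_1=\rg1w,\qquad W_2=\rg{w+h}{n+1-w-h},\qquad W_3=\rg{n+1-w}{n}.
\]
Then $|W_2|=n-2b-2w\geq w$, and the three blocks
\begin{equation}\label{eq:blocks}
T(W_1,W_2,W_3),\qquad T(W_3,W_2,W_1),\qquad T(W_2,W_1,W_3)
\end{equation}
are fully observed. The \emph{terms} of a block are the restrictions of the $r$ summands in \eqref{eq:T}, in unspecified order. The algorithm has five steps.
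\begin{enumerate}
\item For each block, find the span of the slices along its long mode, including the unobserved slices.
\item Use this span to find the terms of the block. For random factors, an iterative method can replace steps 1 and 2.
\item Align the three lists of terms, and extend the factors up to two unknown diagonal scalings.
\item Determine these scalings.
\item Recover the remaining rows of the factors.
\end{enumerate}
The reflection $i\mapsto n+1-i$ and the exchange of the first two modes preserve $\Omega$, assumption~\ref{ass} and the random model. In steps 1 and 2, it is therefore enough to treat the first block.

We will use two simple facts. First, any $k\leq r$ orthonormal rows, in any positions, extend to an $n\times r$ matrix with orthonormal columns: complete them to an orthonormal basis of $\R^r$ and add zero rows. Second, suppose that a property is invariant under sign changes of columns, and holds wherever some polynomial is non-zero. If this polynomial is non-zero at one triple satisfying assumption~\ref{ass}, then the property is generic. Indeed, sign changes permute the connected components of the manifold of such triples transitively, and a non-zero analytic function on a connected manifold vanishes on a null set.

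\begin{lemma}\label{lem:prod}
The following hold for generic $A,B,C$.
\begin{enumerate}
\item For any $r$ distinct triples $(i,j,k)$, the vectors $[A]_i*[B]_j*[C]_k$ form a basis of $\R^r$. The same holds for any two of the three matrices and any $r$ distinct ordered pairs of indices.
\item All entries and all $2\times2$ minors of $A$, $B$ and $C$ are non-zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Enumerate the triples as $(i_\ell,j_\ell,k_\ell)$. For each value $i$ among the $i_\ell$, let $[A]_i$ be the normalized indicator vector of $\{\ell:i_\ell=i\}$. These rows are orthonormal, so they extend to an admissible $A$. Define $B$ and $C$ likewise. The $\ell$th product is then a positive multiple of $e_\ell$, so the determinant is non-zero. Pairs are treated in the same way. For the second statement, place an identity matrix in the given positions.
\end{proof}

\subsection{Details of algorithm}
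\subsubsection{Step 1: find the span of the slices}
Take $w=m$, $I=W_1$ and $K=W_3$. For index sets $P,Q$, put $R^\ell_{PQ}=a_\ell(P)\otimes c_\ell(Q)$, so that
\begin{equation}\label{eq:slice}
T(P,j,Q)=\sum_{\ell=1}^r b_\ell(j)R^\ell_{PQ}.
\end{equation}
We want the space
\[
\mathcal R=\operatorname{span}\{R^\ell_{IK}:\ell\in\rg1r\}=\operatorname{span}\{T(I,j,K):j\in\rg1n\},
\]
which has dimension $r$ by lemma~\ref{lem:prod}. If $n\geq r+2b+4q$, then $|W_2|\geq r$. In this case $B(W_2,:)$ generically has rank $r$, and the observed slices span $\mathcal R$.

Otherwise, \eqref{eq:direct} gives $n\geq6b+8q$. Averaging this with \eqref{eq:side} gives $n\geq4b+10q$. Since $r>n-2b-4q$, we have
\begin{equation}\label{eq:high}
n\geq6b+4m,\qquad r\geq2b+3m.
\end{equation}
Introduce two further windows,
\[
I'=\rg{m+2b+1}{2m+2b},\qquad L=\rg{2m+4b+1}{3m+4b}.
\]
Let $N(P)$ be the set of indices in $\rg1n$ within distance $b$ of $P$. By \eqref{eq:high}, the sets $N(I),N(I'),N(L),N(K)$ are disjoint.

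For $P\in\{I,I'\}$ and $Q\in\{K,L\}$, let $X^j_{PQ}$ be an unknown $m\times m$ matrix if $j\in N(P)\cup N(Q)$, and the observed matrix $T(P,j,Q)$ otherwise. Consider the system
\begin{equation}\label{eq:system}
\sum_{j=1}^n X^j_{IK}\otimes X^j_{I'L}=\sum_{j=1}^n X^j_{IL}\otimes X^j_{I'K},
\end{equation}
where both sides are indexed by $I\times K\times I'\times L$. No product has two unknown factors, so the system is linear. The true slices solve it: since $B$ has orthonormal columns, both sides then equal $\sum_\ell a_\ell(I)\otimes c_\ell(K)\otimes a_\ell(I')\otimes c_\ell(L)$.

These equations are entries of the commutation relations used in \cite{MK}. Here they do not have a unique solution, but the ambiguity is harmless.

\begin{lemma}\label{lem:span}
If \eqref{eq:high} holds, then for generic $A,B,C$, every solution of \eqref{eq:system} has $X^j_{IK}\in\mathcal R$ for all $j$.
\end{lemma}

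The proof is in appendix~\ref{app:generic}. We compute an affine basis of the solution set, and take the span of all the matrices $X^j_{IK}$ occurring in it. This span is contained in $\mathcal R$ by the lemma. It contains $\mathcal R$ because the true slices form a solution. There are $O(n^2)$ equations and unknowns, so the cost is $O(n^6)$.

The coefficient $6$ cannot be lowered by selecting other entries of these relations. For $i\ne i'$ and $k\neq l$, the equation $\sum_jT(i,j,k)T(i',j,l)=\sum_jT(i,j,l)T(i',j,k)$ contains a product of two unobserved elements unless $i,i',k,l$ are pairwise more than $2b$ apart. This requires $n\geq6b+4$.

\subsubsection{Step 2: decompose the blocks}
We extract the rank-one matrices from $\mathcal R$ by the method of \cite{DL}. It needs the following fact. A version for unconstrained factors and $r\leq(m-1)^2/4$ follows from \cite{JLV}, and appendix~\ref{app:generic} gives a short proof for our setting.

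\begin{lemma}\label{lem:wedge}
For generic $A,B,C$, the tensors $(a_\ell(I)\wedge a_k(I))\otimes(c_\ell(K)\wedge c_k(K))$ with $\ell<k$ are linearly independent.
\end{lemma}

Let $\Phi$ be the symmetric bilinear map with $\Phi(a\otimes c,a'\otimes c')=(a\wedge a')\otimes(c\wedge c')$. Choose a basis $M_1,\ldots,M_r$ of $\mathcal R$, so that $M_t=\sum_\ell H(\ell,t)R^\ell_{IK}$ for an unknown invertible $H$. Solve the linear system
\[
\sum_{t,t'}G(t,t')\Phi(M_t,M_{t'})=0
\]
for symmetric matrices $G$. By lemma~\ref{lem:wedge}, the solutions are exactly the matrices $H^{-1}DH^{-T}$ with $D$ diagonal. For two independent Gaussian solutions $G_1,G_2$, the matrix $G_1G_2^{-1}$ almost surely has simple eigenvalues, and its eigenvectors are the columns of $H^{-1}$. They give the $R^\ell_{IK}$ up to order and scale. Expanding the observed slices as in \eqref{eq:slice} then gives the terms of the block. The cost is $O(n^6)$.

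For random factors, we can instead use wide windows.

\begin{lemma}\label{lem:random}
Let $r\geq n/5$, $w=\lfloor(n-2b)/3\rfloor$ and $0<\eta<1$. For random $A,B,C$, with probability $1-o(1)$, every term of the blocks \eqref{eq:blocks} can be found to accuracy $\eta$ in $n^{O(1)}\log(2/\eta)$ operations.
\end{lemma}

This adapts \cite{AGJ} to dependent columns, and is proved in appendix~\ref{app:random}.

\subsubsection{Step 3: align and extend the factors}
Steps 3--5 work for any admissible $w$, and use only the conclusions of lemma~\ref{lem:prod}. These are unaffected by reordering the summands of $T$ or rescaling their factors. After factoring the terms of the first block, we may therefore assume that $A(W_1,:)$, $B(W_2,:)$ and $C(W_3,:)$ are known exactly.

No two columns of $B(W_2,:)$ are parallel, so they identify the order of the terms of the second block. Likewise, $C(W_3,:)$ identifies the order for the third block. Factoring these terms gives
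\[
A(W_3,:)D_3,\qquad C(W_1,:)D_3^{-1},\qquad A(W_2,:)D_2,\qquad B(W_1,:)D_2^{-1},
\]
for unknown invertible diagonal matrices $D_2,D_3$.

Let $D_1$ be the identity, and write $(F_1,F_2,F_3)=(A,B,C)$. We call $[F_\nu]_xD_tD_\nu^{-1}$ row $x$ of $F_\nu$ \emph{at level $t$}. The index $x$ is \emph{known at level $t$} if this row has been computed for all three $\nu$. When the three rows in
\begin{equation}\label{eq:entry}
T(i,j,k)=\sum_{\ell=1}^r\big([A]_i*[B]_j*[C]_k\big)(\ell)
\end{equation}
are taken at three different levels, the scalings cancel and the equation remains true. If two of the rows are known, it is a linear equation for the third. By lemma~\ref{lem:prod}, any $r$ such equations determine that row.

In this way, $T(W_2,W_3,W_1)$ gives $B(W_3,:)$ at level 3, and $T(W_3,W_1,W_2)$ gives $C(W_2,:)$ at level 2. Every index in $W_t$ is now known at level $t$. From here on, we use the following rule.

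\begin{quote}
An index $x$ becomes known at a given level once there are at least $r/2$ unordered pairs $\{y,z\}$ with $(x,y,z)\in\Omega$ such that $y$ is known at one of the other two levels, and $z$ at the remaining one.
\end{quote}
The rule holds because, for each mode of $x$, a pair can be assigned to the other two modes in two ways.

Put $p=n-2h$ and $d=p+2-2q=n-2b-2q$. By \eqref{eq:side} and \eqref{eq:thr},
\begin{equation}\label{eq:d}
d\geq10q,\qquad d\geq\tfrac56(n-2b)>n/4.
\end{equation}
The increasing triples in $\Omega$ are exactly $(u_1,u_2+h,u_3+2h)$ with $1\leq u_1\leq u_2\leq u_3\leq p$. We compute the $t$th index of such triples at level $t$, starting from $u_1\leq q$ and $u_3\geq p+1-q$.
\begin{enumerate}
\item The $q^2$ starting pairs give every $u_2\in\rg{q}{p+1-q}$.
\item The $q^2$ pairs with $u_2\in\rg{d}{p+1-q}$ and $u_3\geq p+1-q$ give every $u_1\leq d$. By reflection, we get every $u_3\geq2q-1$.
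\item Each $u_2<q$ now has $u_2d$ pairs, namely $u_1\leq u_2$ and $u_3\geq2q-1$. By \eqref{eq:d}, this suffices if $u_2\geq2$. If $s\leq5$, it also suffices for $u_2=1$, since then $r\leq42$, $q\leq7$ and $d\geq q^2$. Reflection treats $u_2>p+1-q$.
\end{enumerate}
Thus the first $d$ indices are known at level 1, the last $d$ at level 3, and $\rg{h+2}{n-h-1}$ at level 2. If $s\leq5$, then $h+1$ and $n-h$ are also known at level 2.

\subsubsection{Step 4: determine the scalings}
Consider the observed triples
\begin{equation}\label{eq:link}
(h+u,\ 2h+v,\ n),\qquad1\leq u\leq v\leq s,
\end{equation}
keeping only those with $2\leq u\leq v\leq s-1$ if $s\geq6$. The first two indices are known at level 2, and the last at level 3. Counting all six permutations, we obtain $3s(s+1)$ triples if $1\leq s\leq5$, and $3(s-1)(s-2)$ triples if $s\geq6$. In both cases, there are at least $(s+1)(s+2)\geq r$.

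For each of these triples $(i,j,k)$, the product of the computed rows is $([A]_i*[B]_j*[C]_k)D_2$. Equation~\eqref{eq:entry} is therefore linear in the diagonal of $D_2^{-1}$, and lemma~\ref{lem:prod} shows that $r$ of these equations determine $D_2$. The reflected triples, taken at levels $2,2,1$, determine $D_2D_3^{-1}$ in the same way. We can now remove the scalings from all computed rows.

\subsubsection{Step 5: recover the remaining rows}
The rule of step 3 now applies without reference to levels. Only indices in $\rg1{h+1}$ and $\rg{n-h}{n}$ can still be unknown. If $h<2q$, then $d>h+1$ and none are.

Suppose that $h\geq2q$. Then $d=h+s+2-2q\geq s+2$, so every index from $3h$ onwards is known. For $x=h+1$, use the pairs $\{1,z\}$ with $z$ among the last $d$ indices, together with the pairs $\{2h+u,3h+v\}$ with $1\leq u\leq v\leq s$ and $u<s$. Their number is
\[
d+\binom{s+1}2-1\geq\binom{s+2}2\geq\frac r2.
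\]
This gives $h+1$, and reflection gives $n-h$. Finally, every $x\leq h$ is obtained from the $\binom{s+2}{2}$ pairs
\begin{equation}\label{eq:last}
\{2h+u,\ 3h+v\},\qquad0\leq u\leq v\leq s,
\end{equation}
and reflection gives the last $h$ indices. All rows are now known, and hence so is $T$.

In each system of steps 3--5, we use $r$ of the equations, chosen in advance. There are $O(n)$ systems, so these steps cost $O(n^4)$. They also tolerate inexact input, as we show in appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
There is an absolute constant $c$ such that, for random $A,B,C$, the following holds with probability $1-o(1)$. Given the terms of the blocks \eqref{eq:blocks} to accuracy $\eta\leq\exp(-n^c)$, steps 3--5 return $T$ to accuracy $\exp(n^c)\eta$.
\end{lemma}

\section{Proof of theorem~\ref{thm:main}}\label{sec:proof}
\subsection{Failure beyond the threshold}
We keep the notation $h=b+1$ and $s=n-3h$. If $s<0$, the index $k=\min(h,n)$ occurs in no observed triple. It is too large to be the smallest index of such a triple, and too small to be either of the others. If $s\geq0$, the index $k=h$ occurs only with the pairs \eqref{eq:last}, so $T(:,:,k)$ has exactly $(s+1)(s+2)$ observed elements.

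Hence, if $s<0$ or $r>(s+1)(s+2)$, there is a non-zero $\delta\in\R^r$ such that $A\operatorname{diag}(\delta)B^T$ vanishes at all observed positions of slice $k$. This matrix is non-zero. Adding multiples of $\delta$ to $[C]_k$ gives infinitely many completions.

The remaining case is $s=0$ and $r\leq2$. Every observed triple then has one index in each third of $\rg1n$. For $\tau>0$, let $\Delta$ be the diagonal matrix with entries $\tau,\tau^{-1},1$ on the three thirds. Apply $\Delta$ to $a_1,b_1,c_1$, and, if $r=2$, apply $\Delta^{-1}$ to $a_2,b_2,c_2$. This preserves the observed elements and orthogonality, and norms can be absorbed into the $c_\ell$. The summands of $T(1,1,1)$ are multiplied by $\tau^3$ and $\tau^{-3}$, so this element generically takes infinitely many values. This proves part 1.

\subsection{Uniqueness}
We use \cite[Theorem 1.1]{CO}: if $n_1\leq n_2\leq n_3$, $2^\alpha\leq n_1$, $2^\beta\leq n_2$ and $r\leq2^{\alpha+\beta-2}$, then a general complex $n_1\times n_2\times n_3$ tensor of rank $r$ has a unique decomposition into $r$ rank-one terms.

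Let $w$ be the power of two with $2q\leq w<4q$. It is admissible by \eqref{eq:side}, and $r\leq w^2/4$. Each block in \eqref{eq:blocks} therefore has rank $r$ and a unique decomposition whenever its factor matrices lie in a certain non-empty Zariski open set. Taking the union of its translates, we may assume that this set is invariant under invertible row operations in each mode. It contains real matrices of full rank. By lemma~\ref{lem:transfer}, it contains the restriction of a triple satisfying assumption~\ref{ass}. All three blocks thus have unique decompositions for generic $A,B,C$.

Let $T'$ have rank at most $r$ and agree with $T$ on $\Omega$. Its summands restrict to the same terms on the three blocks, so steps 3--5 receive the same input for $T'$ as for $T$. In this run, every matching and every linear system has a unique solution. The factors of $T'$, with their own scalings $D_t$, satisfy all the equations used. The output is therefore both $T$ and $T'$, which proves part 2.

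\subsection{Recovery in polynomial time}
Steps 1--5 with $w=m$ prove part 3. For part 4, we may assume $n\geq1400$, so that \eqref{eq:side} holds. If $n\geq r+2b+4q$, then part 3 applies almost surely. Otherwise,
\[
r>n-2b-4q\geq\tfrac23(n-2b)>n/5,
\]
and we apply lemmas~\ref{lem:random} and~\ref{lem:stable} with $\eta=\varepsilon\exp(-n^c)$. \qed

\section{Conclusion}
For large $n$ and $n\geq3b+4$, a generic orthogonal tensor is determined under locally correlated noise exactly when its least observed slice retains $r$ elements. For random factors, recovery is efficient in this entire range. For generic factors, it is efficient under \eqref{eq:direct}. Whether generic tensors of rank close to $n$ can be recovered in polynomial time for $3<n/b<6$ remains open. Another question is whether the error amplification in lemma~\ref{lem:stable} can be made polynomial, which would matter when the observed elements are noisy as well.

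\appendix
\section{Proofs of lemmas~\ref{lem:span} and~\ref{lem:wedge}}\label{app:generic}
We construct examples by splitting each mode into planes, in the spirit of the splitting arguments of \cite{AOP,CO}. The first auxiliary result makes such examples compatible with assumption~\ref{ass}.

\begin{lemma}\label{lem:transfer}
Let $W\subseteq\rg1n$. Up to invertible row operations, every $|W|\times r$ matrix of full rank equals $A(W,:)$ for some $A$ with orthonormal columns. Two matrices of full row rank with orthogonal row spaces can be realized simultaneously in this way, on disjoint index sets.
\end{lemma}
\begin{proof}
If $|W|\leq r$, orthonormalize the rows and extend them. For two matrices, orthonormalize each separately and extend the union of their rows. If $|W|>r$, reduce the matrix to the identity followed by zero rows, and set all other rows to zero.
\end{proof}

Next, consider three or four modes $\nu$ arranged in a cycle, each a copy of $\R^m=\R^q\otimes\R^2$. Index the basis of $\R^q$ by residues modulo $q$. For $\ell\in\rg1r$, let $f_{\nu\ell}$ be a non-zero multiple of $e_{\phi_\nu(\ell)}\otimes(1,\ell)$. For an edge $E$ of the cycle, let $V_{E\ell}$ be the space of tensors that have the factors $f_{\nu\ell}$ in the two modes of $E$, and are arbitrary in the other modes.

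\begin{lemma}\label{lem:cells}
Suppose that $\ell\mapsto(\phi_\nu(\ell),\phi_{\nu'}(\ell))$ is injective for every edge $\{\nu,\nu'\}$. Then every relation $\sum_{E,\ell}v_{E\ell}=0$ with $v_{E\ell}\in V_{E\ell}$ is a sum of two-term relations $v-v=0$. In each of these, $v$ is a rank-one tensor in $V_{E\ell}\cap V_{E'k}$, where $E\neq E'$ and either $E\cap E'=\emptyset$ or $\ell=k$.
\end{lemma}
\begin{proof}
Choosing one of the $q$ planes in each mode splits the tensor space into a direct sum of cells. Each $V_{E\ell}$ splits accordingly, so we may work in one cell. By injectivity, for each edge $E$ at most one $V_{E\ell}$ meets this cell non-trivially. Each mode lies on two edges, so at most two vectors $(1,\ell)$ are prescribed in its plane. Distinct ones are independent, so we can choose a basis of the plane containing them.

Within the cell, each $V_{E\ell}$ is then spanned by a subset of the product basis. Relations between such subspaces are generated by basis tensors common to two of them. If the two edges share a mode, the vectors prescribed there must coincide, which forces $\ell=k$.
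\end{proof}

Write $\ell-1=\phi(\ell)+q\psi(\ell)$ with $\phi(\ell),\psi(\ell)\in\rg0{q-1}$. All our examples have
\begin{equation}\label{eq:example}
a_\ell(I)=e_{\phi(\ell)}\otimes(1,\ell),\qquad c_\ell(K)=e_{\psi(\ell)}\otimes(1,\ell).
\end{equation}

\begin{proof}[Proof of lemma~\ref{lem:wedge}]
In the example \eqref{eq:example}, group the tensors according to the unordered pairs $\{\phi(\ell),\phi(k)\}$ and $\{\psi(\ell),\psi(k)\}$. All the tensors are non-zero, and different groups have disjoint supports. A group has more than one member only if it consists of the two diagonals of a rectangle in the $(\phi,\psi)$ grid. Label these $\{\ell,k\}$ and $\{\ell',k'\}$, with $\phi(\ell)=\phi(\ell')$. The corresponding blocks of $a_\ell(I)\wedge a_k(I)$ and $a_{\ell'}(I)\wedge a_{k'}(I)$ are $(1,\ell)\otimes(1,k)$ and $(1,\ell')\otimes(1,k')$, which are not proportional.

The tensors are thus independent in the example. Independence survives a small perturbation of $A(I,:)$ to full rank, and also invertible row operations. Lemma~\ref{lem:transfer} now gives an example satisfying assumption~\ref{ass}.
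\end{proof}

\begin{proof}[Proof of lemma~\ref{lem:span}]
We use the following observation twice. Let $M$ and $M'$ be matrices depending polynomially on $A,B,C$, with $MM'=0$ identically. Then $\ker M=\operatorname{im}M'$ is a Zariski open condition, since it says that $\operatorname{rank}M+\operatorname{rank}M'$ is at least the number of columns of $M$.

Given a solution of \eqref{eq:system}, put
\[
Z^j_{PQ}=X^j_{PQ}-T(P,j,Q),\qquad Y^\ell_{PQ}=\sum_jb_\ell(j)Z^j_{PQ}.
\]
Subtracting the true solution and using \eqref{eq:slice} gives
\begin{equation}\label{eq:four}
\sum_\ell\Big(Y^\ell_{IK}\otimes R^\ell_{I'L}+R^\ell_{IK}\otimes Y^\ell_{I'L}-Y^\ell_{IL}\otimes R^\ell_{I'K}-R^\ell_{IL}\otimes Y^\ell_{I'K}\Big)=0.
\end{equation}
We first show that, generically, every solution $Y$ of \eqref{eq:four} has the form
\begin{equation}\label{eq:tangent}
Y^\ell_{IK}=\sum_k\Gamma(\ell,k)R^k_{IK}+\alpha_\ell\otimes c_\ell(K)+a_\ell(I)\otimes\gamma_\ell,
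\end{equation}
for some matrix $\Gamma$ and vectors $\alpha_\ell,\gamma_\ell$.

Arrange the modes in the cycle $I,K,I',L$. For arbitrary $A$ and $C$, equation~\eqref{eq:four} has two families of solutions in which two summands cancel. For opposite edges, the cancelling tensor is $R^k_{IK}\otimes R^\ell_{I'L}$ or $R^k_{IL}\otimes R^\ell_{I'K}$. For adjacent edges, it has the factors of a single term $\ell$ in three modes and an arbitrary vector in the fourth. These solutions span the image of a polynomial matrix, and all satisfy \eqref{eq:tangent}. It suffices to find one admissible triple for which they span all solutions.

Complete \eqref{eq:example} by $c_\ell(L)=c_\ell(K)$ and $a_\ell(I')=\lambda_\ell a_\ell(I)$, with $\lambda_\ell\neq0$. The two families then span all solutions by lemma~\ref{lem:cells}. Each level set of $\phi$ is an arithmetic progression of some length $t\geq\lfloor r/q\rfloor\geq6$, on which $\psi$ takes the values $0,\ldots,t-1$. On this set, choose
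\[
\lambda_\ell=(-1)^{\psi(\ell)}\binom{t-1}{\psi(\ell)}.
\]
These weights annihilate $1$, $\ell$ and $\ell^2$, so $A(I,:)A(I',:)^T=0$. Since $r\geq2m$, the two row spaces lie in orthogonal subspaces of dimension $m$. Perturb both matrices to full row rank within these subspaces. The spanning property is open and invariant under invertible row operations, so lemma~\ref{lem:transfer} gives the required triple. This proves \eqref{eq:tangent}.

Now let $J=N(I)\cup N(K)$, so that $|J|=2b+2m\leq r-m$ and $Z^j_{IK}=0$ for $j\notin J$. Substitute $Y^\ell_{IK}=\sum_{j\in J}b_\ell(j)Z^j_{IK}$ into \eqref{eq:tangent}, and view the result as a linear system in $Z,\Gamma,\alpha,\gamma$. For arbitrary scalars $\zeta_{jk},\sigma_\ell,\tau_\ell$, it has the solutions
\begin{equation}\label{eq:trivial}
\begin{gathered}
Z^j_{IK}=\sum_k\zeta_{jk}R^k_{IK},\qquad\alpha_\ell=\sigma_\ell a_\ell(I),\qquad\gamma_\ell=\tau_\ell c_\ell(K),\\
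\Gamma(\ell,k)=\sum_{j\in J}b_\ell(j)\zeta_{jk}-(\sigma_\ell+\tau_\ell)\delta_{\ell k}.
\end{gathered}
\end{equation}
The lemma follows if generically there are no others. Again, one example suffices.

Use \eqref{eq:example}, and put $\rho_\ell=e_{\phi(\ell)+\psi(\ell)}\otimes(1,\ell)\in\R^m$. Since $|J|\leq r-m$, we can choose an admissible $B$ whose rows in $J$ are orthonormal and satisfy $\sum_\ell b_\ell(j)\rho_\ell=0$. Tensor \eqref{eq:tangent} with $\rho_\ell$ and sum over $\ell$. The left side vanishes, so with $\rho'_k=\sum_\ell\Gamma(\ell,k)\rho_\ell$,
\[
\sum_\ell\Big(a_\ell(I)\otimes c_\ell(K)\otimes\rho'_\ell+\alpha_\ell\otimes c_\ell(K)\otimes\rho_\ell+a_\ell(I)\otimes\gamma_\ell\otimes\rho_\ell\Big)=0.
\]
Any two of $\phi,\psi,\phi+\psi$ modulo $q$ determine $\ell$, and a triangle has no disjoint edges. By lemma~\ref{lem:cells}, each bracket vanishes separately. Reducing its first mode modulo $a_\ell(I)$ shows that $\alpha_\ell$ is a multiple of $a_\ell(I)$. Similarly, $\gamma_\ell$ is a multiple of $c_\ell(K)$.

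Thus every $Y^\ell_{IK}$ lies in $\mathcal R$, and so does $Z^j_{IK}=\sum_\ell b_\ell(j)Y^\ell_{IK}$ for $j\in J$. The $R^k_{IK}$ have disjoint supports, so $\Gamma$ is as in \eqref{eq:trivial}. Perturbing $A(I,:)$ to full rank and applying lemma~\ref{lem:transfer} finishes the proof.
\end{proof}

\section{Proof of lemma~\ref{lem:random}}\label{app:random}
Initialization from random slices, followed by power iteration and clustering, is due to \cite{AGJ}. We finish with least-squares updates, whose local convergence for incoherent tensors is also studied in \cite{HINW}. Throughout, $n$ is large and implied constants are absolute.

\subsection*{Properties of the factors}
Multiply the first block by $n(|W_1||W_2||W_3|)^{-1/2}$, and write the result as
\[
S=\sum_\ell\omega_\ell\,u_\ell\otimes v_\ell\otimes z_\ell,
\]
where $\omega_\ell>0$ and the unit vectors $u_\ell,v_\ell,z_\ell$ are the columns of $U,V,Z$. Each window $W$ has at least $n/10$ elements. For a fixed unit vector $x$, the vectors $Ax$ and $Bx$ are uniform on the sphere, and $Cx$ is standard normal. By chi-squared tail bounds, the restrictions of $Ax$, $Bx$ and $Cx/\sqrt n$ to $W$ have squared norm $|W|/n+O(\sqrt{(\log n)/n})$, with probability $1-O(n^{-3})$.

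Apply this to all $x=e_\ell$ and $x=(e_\ell\pm e_k)/\sqrt2$, and use the standard bound $\|C\|_2\leq3\sqrt n$. With $\mu=n^{-1/2}\log n$, we obtain, with probability $1-o(1)$,
\begin{equation}\label{eq:incoh}
\begin{gathered}
|\omega_\ell-1|\leq\mu,\qquad\|U\|_2,\ \|V\|_2,\ \|Z\|_2=O(1),\\
|\langle u_\ell,u_k\rangle|,\ |\langle v_\ell,v_k\rangle|,\ |\langle z_\ell,z_k\rangle|\leq\mu\quad\text{for }\ell\neq k.
\end{gathered}
\end{equation}

Let $P=U^TU-\mathrm{Id}$, $Q=V^TV-\mathrm{Id}$ and $N=P*Q$. We claim that, with probability $1-o(1)$,
\begin{equation}\label{eq:gram}
\|N\|_2\leq1/4.
\end{equation}
Condition on $U$ and on the unordered set of columns of $V$, assuming their bounds in \eqref{eq:incoh}. The order of the columns of $V$ is then uniform. In the expansion of $\operatorname{tr}N^4$, the terms with a repeated index contribute at most
\[
2\sum_k\Big(\sum_\ell N(k,\ell)^2\Big)^2=O(n\mu^4).
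\]
The other terms have total mean $\sigma(P)\sigma(Q)/(r(r-1)(r-2)(r-3))$, where $\sigma(P)$ is the part of $\operatorname{tr}P^4$ with four distinct indices. Separating repeated indices in the same way gives $|\sigma(P)|\leq3r\|P\|_2^4=O(r)$, and likewise for $Q$. Hence $\operatorname{tr}N^4$ has conditional mean $O(n\mu^4+r^{-2})=o(1)$, and Markov's inequality gives \eqref{eq:gram}. The same bound holds for the other two pairs of modes. We now assume all these bounds.

\subsection*{Power iteration}
If unit vectors $x,y$ are within $\theta\leq1$ of $u_\ell,v_\ell$, then
\begin{equation}\label{eq:power}
\|S(x,y,\cdot)-z_\ell\|=O(\mu+\theta^2).
\end{equation}
Indeed, the coefficient of $z_\ell$ is $\omega_\ell\langle u_\ell,x\rangle\langle v_\ell,y\rangle=1+O(\mu+\theta^2)$. After deleting coordinate $\ell$, each of $U^Tx$ and $V^Ty$ is the sum of a vector of norm $O(1)$ with entries at most $\mu$ in magnitude, and a vector of norm $O(\theta)$. Their entrywise product thus has norm $O(\mu+\theta^2)$, and $\|Z\|_2=O(1)$ gives \eqref{eq:power}.

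Consequently, if $\theta$ is a small enough constant, $O(\log n)$ normalized contractions, cycling through the modes, give $u_\ell,v_\ell,z_\ell$ to accuracy $O(\mu)$. Changing the signs of $x,y$ only changes the signs of the iterates.

\subsection*{Initialization}
Fix a small constant $\delta>0$, and accept a pair of unit vectors $x,y$ if $\|S(x,y,\cdot)\|\geq1-\delta$. We show that every accepted pair is a valid starting point. Let $z$ be the normalized contraction, and put $\alpha=U^Tx$, $\beta=V^Ty$ and $\gamma=Z^Tz$.

The set $J=\{\ell:|\alpha(\ell)|\geq\mu^{1/4}\}$ has $O(\mu^{-1/2})$ elements. Indices outside $J$ contribute $O(\mu^{1/4})$ to $S(x,y,z)$. By Gershgorin's theorem, the restrictions of $\alpha,\beta,\gamma$ to $J$ have squared norm at most $1+|J|\mu=1+o(1)$. Two applications of the Cauchy--Schwarz inequality give
\[
1-\delta-o(1)\leq\sum_{\ell\in J}|\alpha(\ell)\beta(\ell)\gamma(\ell)|\leq(1+o(1))\max_\ell|\alpha(\ell)\beta(\ell)|^{1/2}.
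\]
Thus $|\alpha(\ell)\beta(\ell)|\geq1-2\delta$ for some $\ell$. Up to signs, $x,y$ are then within $2\sqrt\delta$ of $u_\ell,v_\ell$.

To generate pairs, draw a standard normal vector $g$ and take the leading singular vectors of $S(\cdot,\cdot,g)$. Fix $\ell$ and a large constant $\Lambda$, and write $g=tz_\ell+g'$ with $g'\perp z_\ell$. With probability at least $n^{-\Lambda^2}$, we have both $t\geq\Lambda\sqrt{\log n}$ and $|\langle z_k,g'\rangle|\leq2\sqrt{\log n}$ for all $k$. On this event, \eqref{eq:incoh} gives
\[
\|t^{-1}S(\cdot,\cdot,g)-u_\ell v_\ell^T\|_2=O(\Lambda^{-1}+\mu).
\]
By Wedin's perturbation bound \cite{Wedin}, the leading singular vectors are within $O(\Lambda^{-1}+\mu)$ of $u_\ell,v_\ell$, up to signs. For $\Lambda$ large enough, they are accepted by \eqref{eq:power}.

With probability $1-o(1)$, a total of $n^{\Lambda^2+1}$ trials therefore finds every $\ell$. Distinct components are at distance at least one, even up to signs, so duplicates can be discarded after the power iteration. We obtain $\widehat U,\widehat V,\widehat Z$ with unit columns of accuracy $O(\mu)$, up to signs and a common permutation. The updates below respect these symmetries, so we suppress them.

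\subsection*{Refinement}
Suppose that $\|\widehat U-U\|$ and $\|\widehat V-V\|$ are at most $e$, and that each column has error at most $\kappa$, where $\kappa\geq\mu$ and $\kappa(1+e)e=o(1)$. The least-squares estimate of the weighted third factor is
\[
\widetilde Z=Z\operatorname{diag}(\omega)HG^{-1},
\]
where
\[
H=(U^T\widehat U)*(V^T\widehat V),\qquad G=(\widehat U^T\widehat U)*(\widehat V^T\widehat V).
\]
All off-diagonal entries of these inner-product matrices are $O(\kappa)$. Replacing one true factor by its estimate changes such a matrix by $O((1+e)e)$ in Euclidean norm. The diagonal entries of $G$ equal one, and the diagonal of $H$ differs from that of $G$ by $O(\kappa e)$ in norm. Therefore
\[
\|G-(\mathrm{Id}+N)\|+\|H-G\|=O(\kappa(1+e)e).
\]
By \eqref{eq:gram}, $\|G^{-1}\|_2\leq2$, and so
\[
\|\widetilde Z-Z\operatorname{diag}(\omega)\|=\|Z\operatorname{diag}(\omega)(H-G)G^{-1}\|=O(\kappa(1+e)e).
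\]
Normalizing the columns gives an estimate of $Z$ with an error of the same order.

Update all three factors in this way from their previous values. Initially, $\kappa=O(\mu)$ and $e=O(\log n)$, so one update gives $e\leq n^{-1/3}$. From then on, we may take $\kappa=n^{-1/3}$, and each update at least halves $e$. After $O(\log(n/\eta))$ updates, the tensors $\widehat u_\ell\otimes\widehat v_\ell\otimes\widetilde z_\ell$, scaled back, have accuracy $\eta$. \qed

\section{Proof of lemma~\ref{lem:stable}}\label{app:stable}
Steps 3--5 rely on $O(n^4)$ polynomials $f(A,B,C)$ being non-zero. These are the entries, the $2\times2$ minors, and the $O(n)$ determinants from lemma~\ref{lem:prod} for the chosen equations. Each $f$ has integer coefficients and is homogeneous of degree zero or one in every column. We first bound them from below.

Generate $A$ by the Gram--Schmidt process from standard normal vectors $g_1,\ldots,g_r$. Let $\widetilde a_\ell$ be the component of $g_\ell$ orthogonal to $g_1,\ldots,g_{\ell-1}$, multiplied by the Gram determinant of those vectors. Its entries are integer polynomials of degree $2\ell-1$, and $a_\ell=\widetilde a_\ell/\|\widetilde a_\ell\|$. Generate $B$ likewise. With probability $1-o(1)$, all the normal vectors, including the $c_\ell$, have norm at most $n$. Then $\|\widetilde a_\ell\|,\|\widetilde b_\ell\|\leq n^{2n}$.

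By lemma~\ref{lem:prod}, $\widetilde f=f(\widetilde A,\widetilde B,C)$ is a non-zero integer polynomial in independent standard normal variables, of degree at most $D=3n^2$. Its coefficients of top degree are also coefficients in its Hermite expansion, so $\mathbb E\widetilde f^2\geq1$. For polynomials of degree at most $D$ in such variables, the Carbery--Wright inequality \cite[Theorem 8]{CW} states that
\[
\mathbb P\Big(|\widetilde f|\leq t\,(\mathbb E\widetilde f^2)^{1/2}\Big)=O(Dt^{1/D}).
\]
Take $t=n^{-7D}$ and use a union bound. Dividing by at most $2n$ column norms, we find that, with probability $1-o(1)$, all our polynomials satisfy
\[
|f(A,B,C)|\geq n^{-25n^2}.
\]

In step 3, read the factors of each term from the fibers through its first element, and fix the free scalings by setting first entries equal to one. Match columns by least distance after normalizing their first entries. In the exact run, each scaling is then a product of boundedly many entries of $A,B,C$ and their inverses. Each coefficient matrix is a matrix from lemma~\ref{lem:prod} with its columns rescaled in this way.

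It follows that all computed rows have norm at most $\exp(n^{O(1)})$. All divisors, determinants and distances between wrongly matched columns are at least $\exp(-n^{O(1)})$ in magnitude. By Cramer's rule, all inverse matrices have norm at most $\exp(n^{O(1)})$.

For input error $\eta\leq\exp(-n^c)$ with $c$ large, the matchings are therefore correct, and each round of divisions or linear systems multiplies the error by at most $\exp(n^{O(1)})$. Steps 3--5 consist of a bounded number of successive rounds, followed by the evaluation of \eqref{eq:T}. Increasing $c$ if necessary gives the lemma. \qed

\end{document}
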